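# Which Prediction Mistakes Can Be Identified?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choices and outcomes can be used to test whether a decision maker holds accurate beliefs, even if her preferences and private information are unknown. Which mistakes can such a test reveal? I show that in binary decisions, such as pretrial release, the evidence is one-sided. Whatever the outcome space, utility function and bounds on the missing data, no data can establish that the decision maker's predictions overreact to observable characteristics, or even that they react at all. I characterize the *invisible* mistakes, those that pass the test under every form of private information. With a binary outcome, beliefs are invisible at every decision threshold if and only if they overreact. I then determine when invisible mistakes exist in an arbitrary finite decision problem. Generically, they require a default choice that is involved in every marginal decision. Both choices in a binary decision have this property, but at most one does among three or more. In graded decisions with unknown thresholds, three grades hide at most a single jump in the bias, and four hide only a constant.

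## 1 Introduction

A judge can misread a criminal record in two ways. She may treat defendants with different records as more alike than they are, or she may exaggerate their differences. Inattention predicts the first mistake and stereotyping the second (Gabaix, 2019; Bordalo et al., 2016). If we see her decisions and their consequences, but not what she learned in the courtroom, can we uncover both? If not, which mistakes escape us, and what would expose them?

Rambachan (2024) provides a framework in which to ask these questions.[^1] He shows that accurate beliefs are refuted exactly by *misrankings*, in which some released group is riskier than some detained group. He also bounds a parameter that measures whether beliefs overreact or underreact to characteristics. For judges in New York City, the informative bounds all indicate underreaction. His results describe which *data* are inconsistent with accurate beliefs. I ask which *beliefs* can produce such data.

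This paper makes three contributions. First, I show that overreaction is never identified from a binary decision. If any beliefs rationalize the data, then so do beliefs under which the characteristics favor neither choice. In particular, the bounds reported for New York City could not have indicated overreaction, unless a judge released riskier defendants than she detained within a risk group. They indicate underreaction exactly when there is a misranking.

Second, I characterize the invisible mistakes in binary decisions, for any finite outcome space and any compact convex class of utility functions. A mistake is invisible if and only if, relative to some admissible utility function, it exaggerates the case for the choice that is correct absent private information. With a binary outcome, it follows that a standard model of representativeness has exactly the same testable implications as accurate beliefs.

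Third, I identify the source of this blind spot. In any finite decision problem with known utility, and for almost every belief, an invisible mistake exists if and only if there is an event whose announcement never overturns an avoidable choice. For generic utility functions this becomes a condition on which choices border one another. The same condition determines whether data can establish that the decision maker was confident in her default. For ordered choices with unknown thresholds, I list all invisible mistakes.

The analysis rests on the obedience conditions of Caplin and Martin (2015) and Bergemann and Morris (2016). Martin and Marx (2022) and Bohren et al. (2020) show that beliefs and preferences are confounded. Rambachan's exclusion restriction is designed to remove that confound, whereas the obstacle here persists when preferences are known. Doval et al. (2025) characterize the priors consistent with a marginal distribution of choices. I give the researcher state-dependent choices and ask when one prior can imitate everything that another can do.

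The closest antecedents concern non-Bayesian updating. An agent with a correct prior who underreacts to a signal cannot be harmed by it (Morris and Shin, 1997; Whitmeyer, 2023; von Beringe and Whitmeyer, 2024). Overweighting characteristics resembles underweighting private information, and the sufficiency half of Theorem 3.2 shares that intuition. The analogy stops at two choices. Underreaction to a signal is safe in every decision problem, but an exaggerated prior generically becomes detectable once two other choices border each other. I also use the reweighting of posteriors across priors in Alonso and Câmara (2016), and a boundary argument in the spirit of Morris and Ui (2004).

[^1]: Section and result numbers for that paper refer to its October 2022 version.

## 2 Expected utility maximization at inaccurate beliefs

### 2.1 Setting and behavioral model

Characteristics $x\in\mathcal X$, outcomes $y\in\mathcal Y$ and choices $c\in\mathcal C$ take finitely many values. I hold fixed any characteristics that may affect utility, so that utility is $u(c,y)$ in every cell $x$. The researcher specifies a class $\mathcal U$ of admissible utility functions. Write $u_c=u(c,\cdot)$. Products and ratios of vectors in $\mathbb R^{\mathcal Y}$ are taken coordinatewise, and a dot denotes the inner product.

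In cell $x$, the outcome $Y^*$ has distribution $P_x$, and the decision maker believes it has distribution $Q_x$. Both have full support. She observes a private signal whose distribution may depend arbitrarily on $(x,Y^*)$, updates $Q_x$ by Bayes' rule, and maximizes expected utility, breaking ties in any way. A *default* is a choice that is optimal before she sees the signal.

Her behavior in a cell is summarized by a *rule* $\sigma(c\mid y)$, the probability of choice $c$ given outcome $y$. A rule arises from some private signal if and only if it is *obedient* at $(Q,u)$:

$$\sum_y Q(y)\,\sigma(c\mid y)\,[u(c,y)-u(c',y)]\ge 0\quad\text{for all }c,c'. \tag{1}$$

For necessity, average over the signals that lead to $c$. For sufficiency, let the choice itself be the signal (Caplin and Martin, 2015; Bergemann and Morris, 2016).

### 2.2 Identified beliefs and invisible mistakes

Outcomes may be missing after some choices. A *completion* of the data is a collection $(P_x,\sigma_x)_{x}$ that matches what is observed and satisfies the researcher's bounds on what is not.

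**Definition 1.** Beliefs $(Q_x)_x$ are *consistent with the data* if there are a completion and a utility function $u\in\mathcal U$ such that $\sigma_x$ is obedient at $(Q_x,u)$ for every $x$.

This is the model of inaccurate beliefs in Rambachan (2024, Lemma C.3). His test for prediction mistakes asks whether one can take $Q_x=P_x$.

**Definition 2.** Beliefs $(Q_x)_x$, held with utility $u$, are *invisible* at $(P_x)_x$ if the following holds. Whenever $\sigma_x$ is obedient at $(Q_x,u)$ for every $x$, there is $u'\in\mathcal U$ such that $\sigma_x$ is obedient at $(P_x,u')$ for every $x$. Otherwise they are *visible*.

An invisible mistake passes the test under all private information, even with no missing data. A visible mistake fails it under some private information.

## 3 Prediction mistakes in screening decisions

Let $\mathcal C=\{0,1\}$ and $d=u_1-u_0$. In pretrial release, $c=1$ denotes release. Rambachan's linear utility functions give $d(y)=\tau-\bar y$, where $\bar y$ is the sum of the components of the outcome and $\tau$ is an unknown threshold.

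### 3.1 Can overreaction be identified?

If $d$ does not take both signs, obedience does not depend on beliefs, and nothing can be learned about them. The first result covers the remaining case.

**Theorem 3.1.** *Suppose $(Q_x)_x$ is consistent with the data at a utility function for which $d$ takes both signs. For any numbers $\kappa_x\in[0,1]$, there are beliefs $(Q'_x)_x$ that are consistent with the data, at the same utility function and completion, and satisfy*

$$Q'_x\cdot d=\kappa_x\,(Q_x\cdot d)\quad\text{for all }x.$$

With linear utility, the decision maker's predictions of $\bar Y^*$ can therefore be shrunk toward $\tau$ by any amount. At $\kappa_x=0$ she makes the same prediction in every cell. The data may place an upper bound on how much her predictions vary, but the lower bound is always zero.

Better instruments do not help, because the completion is unchanged. Nor does an upper bound on the informativeness of the private signal. The new rationalization uses her choice as the signal, and this is a garbling of whatever she saw.

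Now let the outcome be binary. Denote the true and perceived log odds of $Y^*=1$ by $p_x$ and $q_x$, and call $b_x=q_x-p_x$ the *bias*. Let $\lambda_c(x)$ be the true log odds given choice $c$, and let $\bar\lambda_0(x)$ be the researcher's upper bound on $\lambda_0(x)$. Rambachan's Theorem 4.4 and Corollary 4.1 give, in logarithms,

$$\lambda_1(x')-\bar\lambda_0(x)\ \le\ b_x-b_{x'}\ \le\ \bar\lambda_0(x')-\lambda_1(x). \tag{2}$$

When $x$ is the riskier cell, a positive value means overreaction and a negative value means underreaction. His application evaluates the same endpoints at the top and bottom deciles of predicted risk.

**Corollary 3.1.** *Let $x$ and $x'$ be cells, or unions of cells, in which both choices occur. Suppose that $p_x\ge p_{x'}$ and that $\lambda_1\le\lambda_0$ in each. Then the lower endpoint in (2) is at most $-(p_x-p_{x'})\le0$. The upper endpoint is negative if and only if there is a misranking, $\lambda_1(x)>\bar\lambda_0(x')$.*

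The condition $\lambda_1\le\lambda_0$ says that the released are no riskier than the detained. For single cells it follows from obedience at any beliefs. Under this condition, the sign of an informative bound is known before the data are collected. After coarsening, that sign can also mislead.

**Example (A judge who overweights every characteristic).** Let $X_1,X_2$ be independent standard normals, and let the true log odds be $s=X_1+X_2$. The judge uses

$$q=2X_1+6X_2=4s+2(X_2-X_1).$$

She sees $V\sim N(Y^*-\tfrac12,1)$, whose log likelihood ratio is $V$, and releases if $q+V\le0$. Since $X_2-X_1$ is independent of $(s,Y^*,V)$,

$$\lambda_1(s)=s+\log\frac{\Phi\big((-4s-\frac12)/3\big)}{\Phi\big((-4s+\frac12)/3\big)},\qquad \lambda_0(-s)=-\lambda_1(s).$$

About 73% of released defendants with $s=2$ fail to appear, against 27% of detained defendants with $s=-2$. With complete data grouped by risk, (2) indicates underreaction. Yet her average perceived log odds differ across these groups by four times the truth. She does underreact between some pairs of ungrouped cells, because she overweights the two characteristics unequally. ▲

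### 3.2 Which mistakes are invisible?

Choose $e_x\in\{-1,1\}$ with $e_x\,Q_x\cdot d\ge0$. Then $e_xd$ is the payoff advantage of a default in cell $x$.

**Theorem 3.2.** *Let $\mathcal U$ be compact and convex. Beliefs are invisible if and only if there are $u'\in\mathcal U$, with $d'=u'_1-u'_0$, and numbers $\kappa_x\ge0$ such that, for all $x$ and $y$,*

$$e_x\,P_x\cdot d'\ge0\qquad\text{and}\qquad e_xP_x(y)d'(y)\le\kappa_x\,e_xQ_x(y)d(y). \tag{3}$$

Definition 2 lets the rationalizing utility function change with the private information. The theorem shows that a single one always suffices.

To read (3), take $u'=u$. The first inequality says that the default is correct. The second says that $Q_x/P_x$ is at least as large on each outcome that favors the default as on each outcome that opposes it. Such a decision maker departs from her default too rarely, but she is right whenever she does. The test cannot see the signals on which she failed to act.

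With a binary outcome, say that beliefs *overreact* if $p_x>p_{x'}$ implies $q_x-q_{x'}\ge p_x-p_{x'}$.

**Corollary 3.2.** *Let the outcome be binary and let $\mathcal U$ consist of all thresholds in $[0,1]$. A decision maker whose threshold has log odds $t\in\mathbb R$ has visible beliefs if and only if some pair of cells satisfies*

$$p_x>p_{x'},\qquad b_x<b_{x'},\qquad p_{x'}+b_x<t<p_x+b_{x'}. \tag{4}$$

*Her beliefs are therefore invisible at every threshold if and only if they overreact.*

Rambachan (2024, Section 7) asks for the testable implications of inattention and salience. For their log-linear versions, Corollary 3.2 gives the answer. Following Grether (1980), let

$$q_x=\bar p+\beta(p_x-\bar p),\qquad\beta\ge0.$$

Inattention corresponds to $\beta<1$. Representativeness with a common reference distribution, $Q_x\propto P_x(P_x/\bar P)^\theta$, corresponds to $\beta=1+\theta>1$.

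**Corollary 3.3.** *In the setting of Corollary 3.2, suppose some beliefs are consistent with the data. Then the identified set for $\beta$ is an interval containing zero. Hence the hypothesis $\beta\ge1$ has the same testable implications as accurate beliefs, and the hypothesis $\beta\in[0,1]$ has the same testable implications as unrestricted beliefs.*

Invisible mistakes can be costly. Take $\tau=\frac12$, two cells with risks $\frac12\pm\varepsilon$, and a binary signal with a small error rate $\varepsilon$. A judge who overreacts enough ignores the signal, and errs with probability $\frac12-\varepsilon$ instead of $\varepsilon$. No algorithm based on $x$ improves on her decisions, although correcting her beliefs would remove almost all of her errors.

## 4 Prediction mistakes with more than two choices

I first take utility as known, so that cells can be studied one at a time. For each choice, define the cone of unnormalized beliefs at which it is optimal, and the sum of the other cones:

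$$R_c=\{v\in\mathbb R_+^{\mathcal Y}: v\cdot u_c\ge v\cdot u_{c'}\text{ for all }c'\},\qquad H_c=\sum_{c'\ne c}R_{c'}.$$

A choice $c$ is *avoidable* at $Q$ if some obedient rule never selects it. Equivalently, $Q\in H_c$, so that a sender in the sense of Kamenica and Gentzkow (2011) could always talk the decision maker out of it. Only a default can be unavoidable.

Call $Q$ *regular* if it has a unique default $a$ and is not on the boundary of $H_a$. If the vectors $u_c$ are distinct, all beliefs outside finitely many hyperplanes are regular.

### 4.1 Characterization result

**Theorem 4.1.** *Let $u$ be any known utility function and let $Q$ be regular. Then $Q$ is invisible at some $P\ne Q$ if and only if there is a nonempty event $E\subsetneq\mathcal Y$ such that*

$$v\in R_c\ \Longrightarrow\ 1_Ev\in R_c\qquad\text{for every choice $c$ that is avoidable at $Q$.} \tag{5}$$

In words, learning that $E$ has occurred never overturns an avoidable choice. The hidden mistake constructed in the proof is to underestimate $E$. In a screening decision, the only avoidable choice is the alternative to the default, and one can take $E$ to be the outcomes that favor it.

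### 4.2 Why are two choices special?

**Assumption 1.** Each choice is uniquely optimal at some belief, and $u(b,y)\ne u(c,y)$ for all $y$ and all $b\ne c$.

Two choices *border* each other if they are the only optimal choices at some full-support belief. A choice $a$ is a *hub* if no two other choices border each other. Let $S_a$ be the set of outcomes at which $a$ is best.

**Theorem 4.2.** *Let $u$ be known and satisfy Assumption 1. With two choices, both are hubs. With three or more, at most one is.*

*(i) Suppose $a$ is a hub. A regular belief with default $a$ is invisible at some other distribution if and only if $a$ is unavoidable at that belief. Moreover, every rule that is obedient at some belief is obedient at a belief at which $a$ is avoidable.*

*(ii) Suppose $a$ is not a hub. A regular belief with default $a$ is visible at every other distribution. Moreover, if $S_a\ne\emptyset$, then for every $\varepsilon>0$ there is a rule that is obedient at some belief, and only at beliefs with $Q(S_a)>1-\varepsilon$.*

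For small $\varepsilon$, the inequality $Q(S_a)>1-\varepsilon$ makes $a$ unavoidable. Thus one condition governs both whether mistakes can be hidden and whether confidence in the default can be established. The reason is that confidence in a default also affects which alternative the decision maker picks when she departs from it. If two alternatives border each other, this leaves a trace in the data.

Ties in payoffs can restore a blind spot for every default, as in the following classification problem.

**Proposition 4.1.** *Let $\mathcal C=\mathcal Y$ and $u(c,y)=1\{c=y\}$. Every rule that is obedient at some belief is obedient at a belief with $\max_yQ(y)\le\frac12$. The constant $\frac12$ cannot be lowered for any $|\mathcal Y|\ge2$.*

A physician's diagnoses therefore cannot show that, before examining the patient, she considered any one disease more likely than not.

### 4.3 Unknown utility functions

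If utility is unrestricted, a distortion $Q_x/P_x$ that is proportional across cells can be absorbed into it. Across cells whose defaults lie away from a given border, nothing else can.

**Proposition 4.2.** *Let $u$ satisfy Assumption 1, and let $b$ border $c$. Suppose only that $u'_b\ne u'_c$ for all $u'\in\mathcal U$. If beliefs are invisible and at least $|\mathcal Y|$ cells have a unique default outside $\{b,c\}$, then the vectors $Q_x/P_x$ are proportional across those cells.*

A complete answer is available for *graded decisions*. The outcome is binary and the choices are $1,\dots,J$. Choice $c$ is optimal when the posterior log odds lie in $[t_{c-1},t_c]$, where $t_0=-\infty$ and $t_J=\infty$. The true thresholds are strictly increasing, and the researcher allows any finite thresholds $t'_1\le\dots\le t'_{J-1}$.

**Theorem 4.3.** *In a graded decision with $J\ge4$, beliefs are invisible if and only if $b_x$ is constant. With $J=3$, they are invisible if and only if, for some constants $\bar b$ and $g$,*

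$$b_x=\bar b+g\,1\{q_x>t_2\}\ \text{ for all }x,\qquad 0\le g\le\min_x\operatorname{dist}\big(q_x,[t_1,t_2]\big).$$

With two grades, every bias that increases with risk is invisible. With three, only a constant bias is invisible once some cell has the middle grade as a default.

**Example (A lender with two grades of approval).** A lender assigns grade 1, assigns grade 2, or rejects. The grade does not affect repayment, and repayment is unobserved after rejection.

| Cell | Shares of the three choices | Nonpayment, grade 1 | Nonpayment, grade 2 |
|---|---|---|---|
| $x'$ | 80%, 10%, 10% | 15% | 20% |
| $x$ | 10%, 10%, 80% | 5% | 10% |

Her perceived log odds after a grade equal the true log odds plus the bias. In both cells, $t_1$ must lie between the perceived log odds of the two grades. Hence

$$\frac{27}{17}\le e^{b_x-b_{x'}}\le\frac{19}{4}.$$

Risk in $x'$ is at most 24%. Any evidence that risk in $x$ exceeds 24% therefore establishes overreaction. ▲

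## 5 Conclusion

Misrankings remain valid evidence against accurate beliefs. In a binary decision, however, they reveal only one kind of mistake. Finding underreaction among the judges who fail the test says nothing about how many of the others overreact. Establishing overreaction requires either more choices or an assumption that the decision maker has information beyond what her choices reveal. In graded decisions, a single additional grade can be enough.

These are population results, and I have not reanalyzed the New York City data. A visible mistake is one that some private information would expose. How much a third grade reveals in a given application is an empirical question.

## A Omitted proofs

Obedience is unaffected by multiplying a belief by a positive number, so I often leave beliefs unnormalized.

### A.1 Section 3: screening decisions

Fix $e\in\{-1,1\}$. Let $r(y)$ be the probability of choice $0$ if $e=1$, and of choice $1$ if $e=-1$. The two inequalities in (1) become

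$$e\,(Qd)\cdot r\le\min\{0,\ e\,Q\cdot d\}. \tag{6}$$

If $e\,Q\cdot d\ge0$, this reduces to $e\,(Qd)\cdot r\le0$.

#### A.1.1 Proof of Theorem 3.1

Fix a cell and choose $e$ with $e\,Q\cdot d\ge0$. Let

$$A=\sum_yQ(y)\max\{ed(y),0\},\qquad B=\sum_yQ(y)\max\{-ed(y),0\},$$

so that $A\ge B>0$. For $s\in[B/A,1]$, form $Q^s$ by multiplying $Q$ by $s$ on $\{ed>0\}$ and normalizing. Then $e\,Q^s\cdot d\ge0$.

Before normalization, this change shrinks the positive terms of $e\,(Qd)\cdot r$ and leaves the other terms alone. By (6), every rule obedient at $Q$ is obedient at $Q^s$. As $s$ falls from $1$ to $B/A$, the quantity $Q^s\cdot d$ moves continuously from $Q\cdot d$ to $0$. ∎

#### A.1.2 Proof of Corollary 3.1

The risk of a group is an average of the risks of its released and detained members. Hence $\lambda_1(x')\le p_{x'}$ and $\bar\lambda_0(x)\ge\lambda_0(x)\ge p_x$, which gives the first claim. The second is immediate from (2). ∎

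#### A.1.3 Proof of Theorem 3.2

By (6), the rules obedient at $(Q_x,u)$ form the set

$$K_x=\{r\in[0,1]^{\mathcal Y}:e_x(Q_xd)\cdot r\le0\},$$

which is convex and contains $0$.

*Sufficiency.* If (3) holds and $r\in K_x$, then $e_x(P_xd')\cdot r\le0\le e_xP_x\cdot d'$. So $r$ is obedient at $(P_x,u')$.

*Necessity.* I first claim that some $u'\in\mathcal U$ satisfies

$$-e_xP_x\cdot d'\le0\quad\text{and}\quad e_x(P_xd')\cdot r\le0\qquad\text{for all }x\text{ and }r\in K_x. \tag{7}$$

Suppose not. By compactness, finitely many of these linear inequalities already have no solution in $\mathcal U$. By the minimax theorem, some convex combination of their left sides is at least a number $\eta>0$ throughout $\mathcal U$. Since each $K_x$ is convex, we can write this as

$$\sum_x\big[-\alpha_xe_xP_x\cdot d'+\gamma_xe_x(P_xd')\cdot r_x\big]\ge\eta\quad\text{for all }u'\in\mathcal U, \tag{8}$$

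with $r_x\in K_x$ and nonnegative weights $\alpha_x,\gamma_x$ that together sum to one.

Let $M$ bound $|d'(y)|$ on $\mathcal U$, and take $\varepsilon\in(0,1)$ with $\varepsilon M<\eta$. The rules $\varepsilon r_x$ lie in $K_x$. By invisibility, they are obedient at $(P_x,u')$ for some $u'\in\mathcal U$. By (6),

$$e_x(P_xd')\cdot r_x\le0,\qquad -e_xP_x\cdot d'\le-\varepsilon\,e_x(P_xd')\cdot r_x\le\varepsilon M.$$

The left side of (8) is then at most $\varepsilon M$, a contradiction. This proves (7).

By scaling, every $r\ge0$ with $e_x(Q_xd)\cdot r\le0$ satisfies $e_x(P_xd')\cdot r\le0$. Farkas' lemma gives $\kappa_x\ge0$ with $e_xP_xd'\le\kappa_xe_xQ_xd$ coordinatewise. ∎

#### A.1.4 Proof of Corollary 3.2

Here $d=(\tau,\tau-1)$ and $d'=(\tau',\tau'-1)$. Let $t'$ be the log odds of $\tau'$. If $e_x=1$, condition (3) says that $p_x\le t'$ and that some $\kappa_x\ge0$ satisfies

$$P_x(0)\tau'\le\kappa_xQ_x(0)\tau,\qquad P_x(1)(1-\tau')\ge\kappa_xQ_x(1)(1-\tau).$$

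Together these are equivalent to $p_x\le t'\le t-b_x$. If $e_x=-1$, the same calculation gives $t-b_x\le t'\le p_x$.

Beliefs are thus invisible if and only if the intervals with endpoints $p_x$ and $t-b_x$ share a point. This fails if and only if some pair satisfies

$$\min\{p_x,t-b_x\}>\max\{p_{x'},t-b_{x'}\},$$

which is (4). The first two inequalities in (4) hold for some pair exactly when beliefs do not overreact. They also make the range for $t$ nonempty. ∎

#### A.1.5 Proof of Corollary 3.3

Fix a completion. At thresholds $0$ and $1$, obedience does not depend on beliefs, so consider an interior threshold.

Corollary 3.2 applies to any two profiles of log odds. It shows that if $q$ overreacts relative to $q'$, then rules obedient at $q$ for a common threshold are obedient at $q'$ for a common threshold. Every profile overreacts, vacuously, relative to a constant one. So $\beta=0$ is consistent with the data. The profile with parameter $\beta$ overreacts relative to the one with any $\beta'\in[0,\beta]$. So the identified set is an interval. ∎

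### A.2 Section 4: more than two choices

Identify a rule with the vectors $v_c=Q\,\sigma(c\mid\cdot)$. The rules obedient at $Q$ are exactly the decompositions $Q=\sum_cv_c$ with $v_c\in R_c$. For $w>0$, the same rule is obedient at $wQ$ if and only if $wv_c\in R_c$ for all $c$. Each $H_c$ is a polyhedral cone and hence closed.

**Lemma A.1.** *If $Q$ is regular and invisible at $P=wQ$, then $wR_c\subseteq R_c$ for every avoidable $c$.*

*Proof.* Let $a$ be the default, let $v\in R_c$, and take $\varepsilon>0$ small. If $c\ne a$, then $Q-\varepsilon v\in R_a$. If $c=a$, then $Q$ is interior to $H_a$, so $Q-\varepsilon v\in H_a$. In either case some obedient rule has $v_c=\varepsilon v$. Invisibility gives $wv\in R_c$. ∎

**Lemma A.2.** *Suppose that $w>0$, that $wR_c\subseteq R_c$ for all $c\ne a$, and that $wQ\notin H_a$. Then every rule obedient at $Q$ is obedient at $wQ$.*

*Proof.* It remains only to check that $wv_a\in R_a$. If this failed, $wv_a$ would lie in some other $R_c$. Then $wQ=\sum_cwv_c$ would lie in $H_a$. ∎

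#### A.2.1 Proof of Theorem 4.1

Suppose $Q$ is invisible at $P\ne Q$. Let $E$ be the set on which $w=P/Q$ is largest, which is nonempty and proper. For avoidable $c$ and $v\in R_c$, Lemma A.1 gives $(w/\max w)^nv\in R_c$ for all $n$. Letting $n\to\infty$ yields (5).

Conversely, suppose (5) holds, and let $w=\theta+(1-\theta)1_E$ with $\theta\in(0,1)$. By convexity, $wR_c\subseteq R_c$ for every avoidable $c$. If the default $a$ is avoidable, this covers every choice. Otherwise $Q\notin H_a$, so $wQ\notin H_a$ for $\theta$ near one, and Lemma A.2 applies. In both cases $Q$ is invisible at $P\propto wQ$, which differs from $Q$. ∎

#### A.2.2 Proof of Theorem 4.2

*Step 1: borders and hubs.* No three payoff vectors are collinear, since the middle one would never be uniquely optimal. So each three-way tie defines a subspace of codimension two.

Fix $v^0>0$ at which $b$ is uniquely optimal. The segment from $v^0$ to a point $v>0$ outside $R_b$ leaves $R_b$ at a point where $b$ ties with another choice. That point is a three-way tie only if $v$ lies in the span of $v^0$ and one of these subspaces. Hence, for almost every such $v$, the exit point shows that $b$ borders another choice.

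In particular, every choice borders some other choice. If $a$ and $a'$ are distinct hubs, every bordering pair equals $\{a,a'\}$, so there is no third choice. With two choices, both are hubs by definition.

Next, if $a$ is a hub, then

$$R_b=\{v\ge0:v\cdot(u_b-u_a)\ge0\}\quad\text{for all }b\ne a. \tag{9}$$

To see this, note that the right side contains $R_b$ and is the closure of $\{v>0:v\cdot(u_b-u_a)>0\}$. If (9) failed, an open set of such $v$ would lie outside $R_b$. On the segment from $v^0$ to any of them, $b$ is strictly better than $a$. So $b$ would border a choice other than $a$, a contradiction.

*Step 2: a border between avoidable choices exposes every mistake.* Let $b$ border $c$, and put $f=u_b-u_c$. The set $W$ of positive vectors at which exactly $b$ and $c$ are optimal is nonempty and relatively open in the hyperplane $f^\perp$.

Suppose both choices are avoidable at a regular $Q$ that is invisible at $P=wQ$. By Lemma A.1, $(wf)\cdot v=0$ for all $v\in W$. So $wf$ is proportional to $f$. Since $f$ has no zero coordinate, $w$ is constant and $P=Q$. This proves the first claim in (ii) and the "only if" claim in (i).

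*Step 3: the rest of (i).* Let $a$ be a hub that is unavoidable at $Q$. Then $S_a\ne\emptyset$, since otherwise $H_a$ contains every coordinate vector. Also $S_a\ne\mathcal Y$, by Assumption 1.

Let $w_\theta$ equal $\theta\in[0,1]$ on $S_a$ and $1$ elsewhere. By (9), $w_\theta R_b\subseteq R_b$ for all $b\ne a$.

For small $\theta>0$ we have $w_\theta Q\in H_a$. Indeed, assign each outcome outside $S_a$ to its best choice, and add the small mass on $S_a$ to one of these choices, which remains optimal. Let $\theta^*\in(0,1)$ be the largest $\theta\le1$ with $w_\theta Q\in H_a$.

By Lemma A.2, every rule obedient at $Q$ is obedient at $w_\theta Q$ for $\theta\in(\theta^*,1]$. By continuity, the same holds at $\theta^*$. So $Q$ is invisible at the belief proportional to $w_{\theta^*}Q$, and $a$ is avoidable there. If $a$ is already avoidable at $Q$, the last claim in (i) is trivial.

*Step 4: the rest of (ii).* Let $b,c\ne a$ border each other, with $f$ and $W$ as in Step 2. Fix $v\in W$ and $s\in S_a$. Put $T=\mathcal Y\setminus S_a$ and $F=\sum_{y\in T}f(y)^2$. Define $h$ by

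$$h(y)=-f(y)\ \text{ on }T,\qquad h(s)=F/f(s),\qquad h=0\ \text{ elsewhere}.$$

Then $h\cdot f=0$, so $v'=v+\delta h\in W$ for some $\delta>0$. Rescale $v$ and $\delta$ together so that $v+v'\le1$.

Let $Q_\eta$ equal $1$ on $S_a$ and $\eta\in(0,1)$ on $T$. Consider the rule given by

$$v_b=\eta v',\qquad v_c=\eta v,\qquad v_a=Q_\eta-\eta(v+v')\ge0.$$

As $\eta\to0$, $v_a$ tends to $1_{S_a}$, where $a$ is uniquely optimal. So the rule is obedient at $Q_\eta$ for small $\eta$.

Suppose it is obedient at a probability vector $Q'$. Adding the inequalities for $b$ against $c$ and for $c$ against $b$ gives

$$0\le\sum_yQ'(y)\frac{\eta\,\delta\,h(y)}{Q_\eta(y)}f(y)=\delta\Big[\eta F\,Q'(s)-\sum_{y\in T}Q'(y)f(y)^2\Big].$$

Hence $Q'(T)\le\eta F/\min_yf(y)^2$, which is below $\varepsilon$ for small $\eta$. ∎

#### A.2.3 Proof of Proposition 4.1

Suppose a rule is obedient at $Q$ and $Q(a)>\frac12$. Lower the weight on $a$ to $\sum_{b\ne a}Q(b)$, and let $(v_c)$ be the decomposition at the new weights. Each choice $b\ne a$ remains obedient, so $v_b(a)\le v_b(b)$. Therefore

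$$v_a(a)=\sum_{b\ne a}\big[Q(b)-v_b(a)\big]\ge\sum_{b\ne a}\big[Q(b)-v_b(b)\big]\ge\sum_{b\ne a}v_a(b),$$

and $a$ is obedient too. After normalization, no outcome has probability above $\frac12$.

For sharpness, index the outcomes cyclically. Let $v_c$ put mass $\alpha_c>0$ on each of the outcomes $c$ and $c+1$, where $\sum_c\alpha_c=\frac12$. This rule is obedient at $Q=\sum_cv_c$. Obedience at $wQ$ requires $w(c)\ge w(c+1)$ for every $c$, so $Q$ is the only such belief. Letting $\alpha_1\to\frac12$ gives $Q(1)\to\frac12$. ∎

#### A.2.4 Proof of Proposition 4.2

Take $f$ and $W$ as in Step 2 above, and let $w_x=P_x/Q_x$. In each of the stated cells, and for any $v^x\in W$, there is an obedient rule with $v_b=v_c=\varepsilon v^x$. If $u'$ rationalizes these rules at accurate beliefs, then the nonzero vector $u'_b-u'_c$ is orthogonal to every $w_xv^x$. It therefore suffices to make these vectors span $\mathbb R^{\mathcal Y}$ whenever some $w_x$ and $w_{x'}$ are not proportional.

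Each $w_xW$ is relatively open in the hyperplane $L_x=(f/w_x)^\perp$. So it is not covered by finitely many subspaces that do not contain $L_x$. Also $L_x\ne L_{x'}$, since $f$ has no zero coordinate.

Choose linearly independent vectors, one at a time, from $|\mathcal Y|-2$ of the other cells. From cell $x$, choose a vector outside both their span and $L_{x'}$. The span is now a hyperplane other than $L_{x'}$, so a vector from cell $x'$ completes a basis. ∎

#### A.2.5 Proof of Theorem 4.3

After any choice, the true posterior log odds equal the perceived log odds minus $b_x$. A constant bias is therefore absorbed by shifting all thresholds.

Say that a rule *pins* $t_c$ if it uses both $c$ and $c+1$ at perceived log odds $t_c$. A rationalization of such a rule at accurate beliefs must have $t'_c=t_c-b_x$.

If $q_x\ge t_c$ and $c\le J-2$, some obedient rule pins $t_c$. To construct it, write $Q_x$ as a vector with log odds $t_c$ plus a nonnegative vector supported on $y=1$. Split the first between $c$ and $c+1$, and assign the second to $J$. Symmetrically, $t_c$ can be pinned if $q_x\le t_c$ and $c\ge2$.

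If $J\ge4$, every cell can pin $t_2$. Invisibility then forces $b_x$ to be constant.

*Necessity for $J=3$.* Pinning $t_1$ shows that the bias is constant on $\{q_x\ge t_1\}$. Pinning $t_2$ shows that it is constant on $\{q_x\le t_2\}$. If it is constant overall, take $g=0$. Otherwise no cell has $q_x\in[t_1,t_2]$, and there are both high cells, with $q_x>t_2$ and bias $\bar b+g$, and low cells, with $q_x<t_1$ and bias $\bar b$.

Pin $t_2$ in a low cell, so that $t'_2=t_2-\bar b$, and let $x$ be any high cell. The rule that always selects 3 in cell $x$ forces $g\le q_x-t_2$. A rule that sometimes selects 2 at perceived log odds $t_2$ forces $g\ge0$.

Now pin $t_1$ in a high cell, so that $t'_1=t_1-\bar b-g$. The rule that always selects 1 in a low cell $x'$ forces $g\le t_1-q_{x'}$.

*Sufficiency for $J=3$.* The case $g=0$ is a constant bias, so let $g>0$. Every cell is then high or low. Set $t'_1=t_1-\bar b-g$ and $t'_2=t_2-\bar b$.

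In a high cell, these correspond to perceived thresholds $t_1$ and $t_2+g$, so choices 1 and 2 remain obedient. Their posteriors lie below the prior. Hence choice 3 has perceived log odds at least $q_x\ge t_2+g$, and it is obedient as well.

In a low cell, the corresponding thresholds are $t_1-g$ and $t_2$, and the symmetric argument applies. ∎
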